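# Non-Convex Finite Sums under Relative Smoothness: The Reach and the Limits of Gradient Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of finding a stationary point of an average of $n$ non-convex functions that are $L$-smooth relative to a convex kernel. For the Euclidean kernel, variance reduction beats full-gradient descent by a factor of $\sqrt n$. Known extensions of this speed-up impose extra regularity on the kernel, and it has been unclear what is possible without it. We settle this question up to logarithmic factors. On a domain of Bregman diameter $B$, with accuracy $\epsilon$ and $\kappa=LB/\epsilon$, the optimal number of component gradients is

$$\tilde\Theta\big(n+\min\{n\kappa,\ \kappa^3\}\big).$$

The upper bound holds for every kernel and needs no variance assumption. It adapts from the federated algorithm FedLin a gradient correction based on a stored global gradient, and adds weights that compensate for unequal speeds. The lower bound holds for all randomized algorithms, with a self-concordant kernel and in dimension at most $\kappa$. In particular, when $\kappa\ge\sqrt n$, full-gradient descent is optimal up to logarithms.

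## 1 Introduction

Many learning tasks take the form

$$\min_{x\in X} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $X\subset\mathbb R^d$ is convex and $f_i$ is the loss of one data point or one client. In phase retrieval, matrix factorization and Poisson inverse problems, the curvature of the losses varies enormously over $X$. *Relative smoothness* [2–4] addresses this by comparing the curvature of $f_i$ with that of a known convex *kernel* $h$. The guarantees of gradient descent then carry over to its Bregman version, whether or not $f$ is convex.

Each such step costs $n$ component gradients. In Euclidean geometry, variance reduction lowers the amortized cost to $\sqrt n$ by correcting fresh stochastic gradients with stale ones [5, 6]. Under a general kernel, however, the geometry where a gradient was stored can be unrelated to the geometry where it is used. Existing speed-ups exclude this by assumption [7, 8]. Two questions remain.

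- Can stale gradients speed up non-convex optimization for *every* kernel?
- If so, how large can the speed-up be? Is $\sqrt n$ attainable?

### 1.1 Our Contributions

- **An Algorithm for Arbitrary Kernels:** We propose `AnchorMD`, which computes a single full gradient and reaches accuracy $\epsilon$ with $n+O(\kappa^3\log(2d\kappa))$ component gradients (Theorem 1). Full-gradient descent uses $O(n\kappa)$. To our knowledge, this is the first improvement on that bound for non-convex sums with no conditioning assumption on the kernel and no variance assumption.

- **Quantifying the Price of a General Kernel:** Every randomized algorithm needs $\tilde\Omega(\min\{n\kappa,\kappa^3\})$ component gradients (Theorem 2). Hence the $\sqrt n$ speed-up does not follow from relative smoothness.

- **A Tight Characterization:** The two bounds match up to logarithms (Corollary 1). It is always nearly optimal either to refresh the full gradient at every step or never to refresh it.

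### 1.2 Related Work

- **Gradient Correction:** In the FedLin algorithm of Mitra, Jaafar, Pappas and Hassani [1], clients follow the direction $\nabla f_i(x)-\nabla f_i(y)+\nabla f(y)$, where $y$ is the last synchronized point. This correction also appears in SVRG [15] and DANE [16]. FedLin scales each client inversely to its speed, which keeps the drift from $y$ under control. The correction is our starting point, and our weights resemble this scaling.

- **Stochastic Bregman Methods:** The closest work is that of Zhang [8], who obtains the $\sqrt n$ dependence for non-convex sums under *kernel conditioning*, a uniform bound on the local condition number of $h$. For convex sums, Dragomir, Even and Hendrikx [7] use a *gain function* and suggest that such assumptions may be unavoidable. Bregman Finito/MISO [9] converges without them, but has no proven advantage over full gradients. Other non-convex analyses [10–12] assume control of the stochastic error.

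- **Lower Bounds:** The results of [13, 14] rule out acceleration for a single convex, relatively smooth function. They do not concern stationary points of finite sums.

- **Borrowed Tools:** Our outer loop is an inexact proximal point method, as in [17]. Our use of the three-point identity follows [18]. The fact that a convex function is nearly affine around a random point was used in [19]. The hard instance borrows sequentially unlocked hidden directions from [20], and a smooth selector built on partial sums of squares from [21].

### 1.3 Notation and Terminology

The set $X$ is compact and convex. We work in its affine hull, so it has non-empty interior. The functions $h,f_i$ are continuously differentiable on $X$, and $h$ is convex. Write $D_\psi(z,x)=\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle$ and $D=D_h$.

**Assumption 1.** For each $i$, both $Lh+f_i$ and $Lh-f_i$ are convex on $X$. Moreover, $D(z,x)\le B$ for all $x,z\in X$.

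For example, the Shannon entropy on the simplex truncated to $x_j\ge a$ has $B\le\ln(1/a)$.

An algorithm knows $X,h,L,B$. A *call* at $(i,x)$, with $x\in X$, returns $f_i(x)$ and $\nabla f_i(x)$. We count only calls.

We use two standard stationarity measures (see [10]). The first is the forward–backward gap

$$\mathcal G(x)=\max_{z\in X}\{\langle\nabla f(x),x-z\rangle-2LD(z,x)\},$$

which equals $\|\nabla f(x)\|^2/(4L)$ in the unconstrained Euclidean case. The second is the size of a Bregman gradient step:

$$\mathcal R(x)=LD(x^+,x),\qquad x^+\in\arg\min_{z\in X}\{\langle\nabla f(x),z\rangle+3LD(z,x)\}.$$

Appendix A shows that $\mathcal R\le\mathcal G$. We prove upper bounds for $\mathcal G$ and lower bounds for $\mathcal R$, so all results apply to both.

Throughout, $\kappa=LB/\epsilon\ge1$, and $\Delta$ bounds the initial objective gap. Tildes hide powers of $\log(2d\kappa)$. Minimizers are selected measurably.

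## 2 Motivation

### 2.1 The Full-Gradient Baseline

The following standard facts give the benchmark. For the proof, see Appendix A.

**Proposition 1.** *Suppose Assumption 1 holds.*

1. *For any $y\in X$, a minimizer $\bar x_1$ of $\langle\nabla f(y),\cdot\rangle$ on $X$ satisfies $f(\bar x_1)-\min_X f\le2LB$.*
2. *From a point with objective gap at most $\Delta$, Bregman gradient descent finds $x$ with $\mathcal G(x)\le\epsilon$ using $n\lceil\Delta/\epsilon\rceil$ calls.*

Thus one may always take $\Delta=2LB$, and $O(n\kappa)$ calls always suffice.

### 2.2 Why the Usual Analysis Breaks Down

Take $X=[-1,1]$, $h(x)=\sqrt{x^2+a^2}$, $f_1=h$ and $f_2=-h$. Assumption 1 holds with $L=1$ and $B=4$ for every $a>0$.

With the anchor $y=-1/2$, the corrected gradient at $x=1/2$ tends to $\pm2$ as $a\to0$, although $f\equiv0$. Meanwhile $h''(1/2)\le8a^2$. The variance in the local dual norm, which is what mirror descent pays for, is therefore unbounded.

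The noise is created by curvature lying *between* $y$ and $x$, but the step is restrained only by curvature *near* $x$. Our algorithm transfers the former to the iterate. Our lower bound places many such regions of high curvature along the route to a stationary point.

## 3 Proposed Algorithm: `AnchorMD`

Fix an anchor $y\in X$, a number $\theta\in(0,1)$ and an integer $K$. For $k=0,\dots,K$, define

$$s_k=(1-\theta)^k,\qquad x^{[k]}=y+s_k(x-y),\qquad \Psi(x)=\sum_{k=0}^K\frac{h(x^{[k]})}{s_k}.\tag{2}$$

To choose the anchor, let $a_0,\dots,a_d$ be the vertices of a simplex of maximum volume in $X$, and set

$$y=a_0+\sum_{j=1}^dU_j(a_j-a_0),\qquad U_j\ \text{i.i.d. uniform on }\Big[\frac1{3d},\frac2{3d}\Big].\tag{3}$$

> **Algorithm 1** `AnchorMD`
>
> **Input:** initial point $\bar x_1$ and parameters $\theta,K,N,T$.
>
> 1. Draw $y$ from (3) and compute $\nabla f(y)$.
> 2. For each round $t=1,\dots,T$:
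>    - Set $b_t=\nabla f(y)+L(\nabla h(y)-\nabla h(\bar x_t))$ and $x_0\in\arg\min_{x\in X}\langle b_t,x\rangle$.
>    - For $\ell=0,\dots,N-1$, draw a fresh uniform index $i$ and set
> $$g_\ell=\nabla f_i(x_\ell)-\nabla f_i(y)+\nabla f(y)+L\big(\nabla h(x_\ell)-\nabla h(\bar x_t)\big),$$
> $$x_{\ell+1}\in\arg\min_{x\in X}\{\langle g_\ell,x\rangle+2LD_\Psi(x,x_\ell)\}.$$
>    - Set $\bar x_{t+1}=\frac1N\sum_{\ell<N}x_\ell$.
> 3. Return $\hat x$, drawn uniformly from $\bar x_1,\dots,\bar x_T$.

**One Stored Gradient:** The first three terms of $g_\ell$ are the FedLin direction. They cancel any linear differences among the $f_i$, which is why no variance bound is needed. The last term makes $g_\ell$ an unbiased gradient of the convex function $f+LD(\cdot,\bar x_t)$.

**Speed-Specific Weights:** In FedLin, unequal speeds are imposed by the hardware. Here we create them deliberately. Each $x^{[k]}$ is a virtual client that leaves the anchor at speed $s_k$ and receives weight $1/s_k$. All copies then contribute equally to $\nabla\Psi(x)=\sum_k\nabla h(x^{[k]})$. Together they cover the segment from $y$ to $x$, so $\Psi$ contains the curvature that produced the noise. The copies query only $h$ and cost no calls.

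**A Random Anchor:** The copies miss a short piece of the segment next to $y$. Randomizing $y$ ensures that this piece carries little curvature, simultaneously for all $x$.

## 4 Guarantees for Arbitrary Kernels

**Theorem 1 (Upper bound).** *Suppose Assumption 1 holds and $f(\bar x_1)-\min_Xf\le\Delta$. Set*

$$\theta=\frac1{16\kappa},\quad K=\lceil16\kappa\ln(400d^4\kappa)\rceil,\quad N=\lceil16\kappa(K+1)\rceil,\quad T=\lceil4\Delta/\epsilon\rceil.$$

*Then `AnchorMD` guarantees $\mathbb E\,\mathcal G(\hat x)\le\epsilon$, using*

$$n+2TN=n+O\big(\lceil\Delta/\epsilon\rceil\,\kappa^2\ln(2d\kappa)\big)$$

*calls. With $\bar x_1$ chosen as in Proposition 1, this is $n+O(\kappa^3\ln(2d\kappa))$.*

*Proof.* See Appendix B. ∎

**Main Takeaways:** After one pass over the data, the cost is independent of $n$. In federated terms, one synchronization of all clients suffices, and each later step contacts a single client. The kernel enters the bound only through $B$. The trade-off is that each step solves a convex problem involving $K+1$ copies of $h$.

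### 4.1 The Price of a General Kernel

In Euclidean geometry, refreshing the anchor occasionally is much better than never refreshing it. The next result shows that for general kernels neither this nor any other modification helps by more than logarithms.

**Theorem 2 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $\kappa\ge3$ and $C\ln^5\kappa\le\Delta/\epsilon\le\kappa$. There are a polytope $X$ of dimension at most $\Delta/\epsilon$ and a kernel $h$ such that every randomized algorithm making fewer than*

$$\frac{c}{\ln^{15}\kappa}\cdot\frac\Delta\epsilon\cdot\min\{n,\kappa^2\}$$

*calls has $\mathbb P(\mathcal R(\hat x)>\epsilon)\ge4/5$ on some instance satisfying Assumption 1 and $\max_Xf-\min_Xf\le\Delta$.*

*The kernel is a multiple of a separable self-concordant function. Its Hessian eigenvalues over all of $X$ lie within a factor $O(n)$ of each other.*

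*Proof.* See Appendix C. ∎

Let $\mathfrak M$ be the least number of calls that suffices to reach accuracy $\epsilon$ with probability $9/10$, in the worst case over all $X,h,f_i$ satisfying Assumption 1 in dimension at most $d$.

**Corollary 1 (Optimal complexity).** *There are absolute constants $c,C>0$ such that, for $d\ge\kappa\ge C$ and either stationarity measure,*

$$c\Big(n+\frac{\min\{n\kappa,\kappa^3\}}{\ln^{15}\kappa}\Big)\le\mathfrak M\le C\big(n+\min\{n\kappa,\ \kappa^3\ln(d\kappa)\}\big).$$

*Proof.* See Appendix D. ∎

**Main Takeaways:** Up to logarithms, there are three regimes.

| Range of $\kappa$ | Optimal cost | Attained by |
|---|---|---|
| $\kappa\le n^{1/3}$ | $n$ | `AnchorMD` |
| $n^{1/3}\le\kappa\le n^{1/2}$ | $\kappa^3$ | `AnchorMD` |
| $\kappa\ge n^{1/2}$ | $n\kappa$ | Full-gradient descent |

**Comparison with Related Work:** Euclidean methods use $O(n+\sqrt n\,\Delta/\epsilon)$ calls [5, 6]. Taking $\kappa=\max\{\Delta/\epsilon,\sqrt n\}$ in Theorem 2 gives the lower bound $\tilde\Omega(n\Delta/\epsilon)$. Some additional hypothesis, such as the one in [8], is therefore necessary. Self-concordance cannot replace it. Nor can the $\sqrt n$ speed-up be retained at a cost polylogarithmic in the dimension and in the condition number of the kernel.

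## 5 Conclusions and Open Problems

We determined, up to logarithms, the oracle complexity of non-convex finite-sum optimization under relative smoothness on domains of bounded Bregman diameter. A single stale gradient, combined with speed-compensating weights, achieves all of the worst-case improvement available over full gradients. Several questions remain.

- The lower bound uses a purpose-built kernel. The optimal rate for the Shannon or Burg entropy may be smaller.
- The mirror map $\Psi$ has $\tilde O(\kappa)$ terms. Can logarithmically many terms do the same job?
- We have not optimized the logarithmic factors in Theorem 2.

## Appendix A: Useful Results and Facts

- **(Three points)** For differentiable $\psi$,
$$\langle\nabla\psi(a)-\nabla\psi(b),a-z\rangle=D_\psi(z,a)+D_\psi(a,b)-D_\psi(z,b).\tag{4}$$
Taking $z=b$ and $\psi=h$ gives
$$D(a,b)\le\langle\nabla h(a)-\nabla h(b),a-b\rangle.\tag{5}$$

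- **(Four points)** For $a,b,z,z'\in X$,
$$\langle\nabla h(a)-\nabla h(b),z-z'\rangle=D(z',a)-D(z,a)+D(z,b)-D(z',b)\le2B.\tag{6}$$

- **(Mirror step)** If $z$ minimizes $\langle g,\cdot\rangle+D_\psi(\cdot,x)$ on $X$, first-order optimality and (4) give, for all $u\in X$,
$$\langle g,z-u\rangle\le D_\psi(u,x)-D_\psi(u,z)-D_\psi(z,x).\tag{7}$$

With $\psi=3Lh$ and $u=x$, (7) yields $\langle\nabla f(x),x-x^+\rangle\ge3LD(x^+,x)$. Hence $\mathcal G(x)\ge\mathcal R(x)$.

**Proof of Proposition 1.** Assumption 1 implies $|D_f|\le LD$. If $x^*$ minimizes $f$, then

$$f(\bar x_1)-f(x^*)=\langle\nabla f(y),\bar x_1-x^*\rangle+D_f(\bar x_1,y)-D_f(x^*,y)\le2LB.$$

Next, if $z$ attains the maximum defining $\mathcal G(x)$, then

$$f(z)+LD(z,x)\le f(x)+\langle\nabla f(x),z-x\rangle+2LD(z,x)=f(x)-\mathcal G(x).\tag{8}$$

Along the iteration $x\mapsto z$, the gaps therefore sum to at most $\Delta$. Each gap is computed from one full gradient. ∎

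## Appendix B: Proof of Theorem 1

The first lemma replaces the usual variance bound. Define

$$r(y)=\max_{x\in X}\frac{D(x^{[K]},y)}{s_K}.$$

**Lemma 1 (Drift).** *Let $0\le D_\psi\le2LD$. For all $x,z\in X$,*

$$\langle\nabla\psi(x)-\nabla\psi(y),x-z\rangle\le2L\big(D_\Psi(z,x)+2\theta B+r(y)\big).$$

*Moreover, $0\le D_\Psi(z,x)\le2B(K+1)$.*

*Proof.* Since $z^{[k]}-x^{[k]}=s_k(z-x)$,

$$D_\Psi(z,x)=\sum_{k=0}^K\frac{D(z^{[k]},x^{[k]})}{s_k}.$$

By (5) and (6), each summand is at most $\langle\nabla h(z^{[k]})-\nabla h(x^{[k]}),z-x\rangle\le2B$. This proves the second claim.

For the first, put $x^{[K+1]}=y$. Telescoping, applying (4) and dropping its non-positive term gives

$$\begin{aligned}\langle\nabla\psi(x)-\nabla\psi(y),x-z\rangle&=\sum_{k=0}^K\frac1{s_k}\big\langle\nabla\psi(x^{[k]})-\nabla\psi(x^{[k+1]}),x^{[k]}-z^{[k]}\big\rangle\\&\le2LD_\Psi(z,x)+2L\sum_{k=0}^K\frac{D(x^{[k]},x^{[k+1]})}{s_k}.\end{aligned}$$

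The term $k=K$ of the last sum is at most $r(y)$. For $k<K$ we have $x^{[k]}-x^{[k+1]}=\theta s_k(x-y)$, so (5) and (6) give

$$\sum_{k<K}\frac{D(x^{[k]},x^{[k+1]})}{s_k}\le\theta\big\langle\nabla h(x)-\nabla h(x^{[K]}),x-y\big\rangle\le2\theta B.\qquad∎$$

**Lemma 2 (Random anchor).** *If $s_K\le1/(6d^2)$, then $\mathbb E\,r(y)\le48d^4s_KB$.*

*Proof.* Let $e_j=a_j-a_0$, and write $x\in X$ as $a_0+\sum_jc_je_j$. Replacing $a_j$ by $x$ multiplies the volume of the simplex by $|c_j|$, so $|c_j|\le1$.

Consequently, $s_K(x-y)$ lies in the convex hull of the vectors $\pm\eta e_j$, where $\eta=2ds_K\le1/(3d)$. The points $y\pm\eta e_j$ lie in the simplex. Since $D(\cdot,y)$ is convex and non-negative,

$$s_Kr(y)\le\sum_{j=1}^d\big[h(y+\eta e_j)+h(y-\eta e_j)-2h(y)\big].$$

Fix $j$, condition on all variables in (3) except $U_j$, and write $\varphi(U_j)=h(y)$. By convexity, the $j$-th bracket is at most $\eta[\varphi'(U_j+\eta)-\varphi'(U_j-\eta)]$. By (6), $\varphi'$ varies by at most $2B$ on $[0,1/d]$. Thus

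$$\mathbb E[\varphi'(U_j+\eta)-\varphi'(U_j-\eta)]=3d\int_{-\eta}^{\eta}\Big[\varphi'\Big(\frac2{3d}+u\Big)-\varphi'\Big(\frac1{3d}+u\Big)\Big]du\le12d\eta B.$$

Summing over $j$ gives $s_K\mathbb E\,r(y)\le12d^2\eta^2B=48d^4s_K^2B$. ∎

**Lemma 3 (One round).** *Conditionally on $y$ and all earlier rounds,*

$$\mathbb E f(\bar x_{t+1})\le f(\bar x_t)-\mathcal G(\bar x_t)+\xi,\qquad \xi=\frac{4LB(K+1)}N+4\theta LB+2Lr(y).$$

*Proof.* The function $P=f+LD(\cdot,\bar x_t)$ is convex. Let $u$ minimize it on $X$. Put $\psi_i=f_i+Lh$, so that $0\le D_{\psi_i}\le2LD$ and

$$g_\ell=\nabla\psi_i(x_\ell)-\nabla\psi_i(y)+b_t.$$

Inequality (7) and Lemma 1 give, respectively,

$$\begin{aligned}\langle g_\ell,x_{\ell+1}-u\rangle&\le2L\big[D_\Psi(u,x_\ell)-D_\Psi(u,x_{\ell+1})-D_\Psi(x_{\ell+1},x_\ell)\big],\\ \langle g_\ell,x_\ell-x_{\ell+1}\rangle&\le2L\big[D_\Psi(x_{\ell+1},x_\ell)+2\theta B+r(y)\big]+\langle b_t,x_\ell-x_{\ell+1}\rangle.\end{aligned}$$

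Add these and sum over $\ell$. The choice of $x_0$ gives $\langle b_t,x_0-x_N\rangle\le0$, and Lemma 1 gives $D_\Psi(u,x_0)\le2B(K+1)$. Hence

$$\frac1N\sum_{\ell<N}\langle g_\ell,x_\ell-u\rangle\le\xi.$$

Given the past, $g_\ell$ has mean $\nabla P(x_\ell)$. Convexity therefore yields $\mathbb E P(\bar x_{t+1})\le P(u)+\xi$. Finally, $f\le P$, and (8) shows that $P(u)\le f(\bar x_t)-\mathcal G(\bar x_t)$. ∎

**Completing the proof of Theorem 1:** We have $s_K\le e^{-\theta K}\le1/(400d^4\kappa)$. Summing Lemma 3 over $t$ and using Lemma 2,

$$\mathbb E\,\mathcal G(\hat x)\le\frac\Delta T+\frac{4LB(K+1)}N+4\theta LB+96d^4s_KLB.$$

Each term is at most $\epsilon/4$. The anchor costs $n$ calls and each local step costs two. The argument allows $\bar x_1$ to depend on $y$, so the initialization of Proposition 1 needs no further calls. ∎

## Appendix C: Proof of Theorem 2

**Proof idea:** The instance has $J$ blocks, each with a secret key. A point can be stationary only if it records a good guess of every key. Information on a key is available only beyond a narrow region of high curvature, where the component gradients contain a signal of order $1$ and noise of order $1/\delta$. Reading a key thus takes about $\delta^{-2}$ calls.

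The domain allows only one block at a time to lie beyond its region. This prevents calls from being shared between blocks. It also makes the diameter scale as $J+1/\delta$ rather than $J/\delta$.

Below, $C$ denotes absolute constants that may change from line to line.

### C.1 The Instance

Fix integers $J,p\ge1$ and $\delta\in(0,1/8]$. Write $x=(v,m)$, with blocks $v_k,m_k\in\mathbb R^p$ for $k\le J$, and let

$$X=\Big\{v_k\in[0,7]^p,\ \ m_k\in[-1,1]^p,\ \ \sum_{k=1}^J\|v_k\|_\infty\le8\Big\}.$$

**The kernel.** For scalar $u$, let $\omega(u)=((u-4)^2+\delta^2)^{-1/2}$, and let $H''=\omega^2$. Set

$$h(x)=\sum_{k,j}H(v_{kj})+\tfrac12\|m\|^2,\qquad\|w\|_x^2=\nabla^2h(x)[w,w].$$

On $[0,7]$ we have $1/5\le\omega\le1/\delta$, and $\omega(u)\le1$ for $u\ge5$. The function $1/\omega$ is $1$-Lipschitz. Hence $|\omega'|\le\omega^2$, which makes $h$ self-concordant, and

$$\|z-x\|_x\le\tfrac18\quad\Longrightarrow\quad\tfrac89\|\cdot\|_x\le\|\cdot\|_z\le\tfrac87\|\cdot\|_x.\tag{9}$$

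Since $H'$ varies by at most $\pi/\delta$ and $\|v\|_1\le8p$, (5) bounds the diameter by

$$B_0=16\pi p/\delta+4Jp.$$

**Auxiliary functions.** Define

$$\phi(u)=\int_0^u\omega(a)\,da,\qquad S(u)=\frac1\delta\int_0^u(a-4)_+^2\,\omega(a)^2\,da,\qquad\Phi(u)=(8u-1)_+^3.$$

All three are twice continuously differentiable. On $[0,7]$ we have $0\le\phi\le2\ln(9/\delta)$ and $|\phi''|\le\omega^2$. Also $S=0$ on $[0,4]$, and

$$0\le\delta S'\le1,\qquad\delta S'(u)\ge\tfrac12\ \text{ for }u\ge5,\qquad0\le S''=2\delta(u-4)_+\omega^4\le\omega^2.\tag{10}$$

Fix a smooth function $\Gamma:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$.

**The losses.** Given keys $\sigma_k\in\{\pm1\}^p$, put

$$\rho_k=\frac{\langle\sigma_k,m_k\rangle}p,\qquad\beta_k=\Gamma(\rho_k),\qquad\alpha_k=\sum_{l<k}\beta_l^2,$$

$$W_k=\sum_{j=1}^p\Big[2\phi(v_{kj})+\frac{m_{kj}(v_{kj}-6)}{20}\Big],\qquad V=\sum_{k=1}^J\Gamma(\alpha_k)\beta_k^2W_k.$$

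The weights in $V$ select the first block whose key has not been recorded. Given coefficients $\zeta_{ikj}\in[-1,1]$ and a number $A$ fixed below, let

$$f_i(x)=\sum_{k,j}\phi(v_{kj})-V(x)-A\sum_k\Phi(\rho_k)+\sum_{k,j}\zeta_{ikj}S(v_{kj}).\tag{11}$$

Write $\Lambda=p\ln(9/\delta)$ and $\lambda_{kj}=\frac1{n\delta}\sum_i\zeta_{ikj}$. Call the instance *good* if, for all $k,j$,

$$|\lambda_{kj}|\le\tfrac1{20}\ \text{ when }\sigma_{kj}=1,\qquad|\lambda_{kj}-4|\le\tfrac1{20}\ \text{ when }\sigma_{kj}=-1.$$

**Lemma 4 (Relative smoothness).** *There is an absolute constant $C_0\ge1$ such that $|\langle\nabla V(x),w\rangle|\le C_0\Lambda\|w\|_x$. Set $A=C_0\Lambda\sqrt p$. Then every $f_i$ is $L_0$-smooth relative to $h$, with $L_0=C\Lambda\ge1$. For a good instance, $\max_Xf-\min_Xf\le\Delta_0:=C\Lambda\sqrt p\,J$.*

*Proof.* Dots denote derivatives along $x+tw$ at $t=0$. Let $\nu=\|w\|_x$, and let $\nu_k$ be the local norm of the $k$-th block of $w$, so that $\sum_k\nu_k^2=\nu^2$.

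We have $|\dot\rho_k|\le\nu_k/\sqrt p$ and $\ddot\rho_k=0$. Hence $|\dot\beta_k|\le C\nu_k$ and $|\ddot\beta_k|\le C\nu_k^2$. Using $\omega\ge1/5$,

$$|W_k|\le C\Lambda,\qquad|\dot W_k|\le C\sqrt p\,\nu_k,\qquad|\ddot W_k|\le C\nu_k^2.$$

Therefore $Y_k=\beta_k^2W_k$ satisfies

$$|Y_k|\le C\Lambda\beta_k^2,\qquad|\dot Y_k|\le C\Lambda\beta_k\nu_k,\qquad|\ddot Y_k|\le C\Lambda\nu_k^2.$$

Only indices in $I=\{k:\alpha_k<1/2\}$ contribute to $V$ or its derivatives. This set is an initial segment, so $\sum_{k\in I}\beta_k^2\le3/2$. For $k\in I$, Cauchy–Schwarz gives $|\dot\alpha_k|\le C\sqrt{\alpha_k}\,\nu\le C\nu$, and also $|\ddot\alpha_k|\le C\nu^2$. By the product rule and Cauchy–Schwarz again,

$$|\dot V|\le C\Lambda\sum_{k\in I}(\beta_k^2\nu+\beta_k\nu_k)\le C_0\Lambda\nu,$$

$$|\ddot V|\le C\Lambda\sum_{k\in I}(\beta_k^2\nu^2+\beta_k\nu_k\nu+\nu_k^2)\le C\Lambda\nu^2.$$

The first and last sums in (11) each contribute at most $\nu^2$ to $|\ddot f_i|$. The term containing $\Phi$ contributes at most $CA\nu^2/p\le C\Lambda\nu^2$. Thus $|\nabla^2f_i[w,w]|\le L_0\|w\|_x^2$.

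Finally, for a good instance, the four terms of $f$ are bounded in absolute value by $CJ\Lambda$, $C\Lambda$, $CAJ$ and $CJp$. ∎

### C.2 Stationary Points Record Every Key

**Lemma 5 (Descent direction).** *Suppose the instance is good, $x\in X$, and $\rho_k(x)\le1/4$ for some $k$. Then there is $w$ with*

$$x+w\in X,\qquad\|w\|_x\le1,\qquad\langle\nabla f(x),w\rangle\le-\tfrac1{80}.$$

*Proof.* First suppose $\rho_l\in(1/4,1/2)$ for some $l$. Change only $m_l$, by $(\sigma_l-m_l)/(2\sqrt p)$. This move is feasible and has norm at most $1$. It gives $\dot\rho_l\ge1/(4\sqrt p)$, while $\Phi'(\rho_l)\ge24$. By Lemma 4,

$$\langle\nabla f,w\rangle\le-6A/\sqrt p+C_0\Lambda\le-1.$$

Otherwise, every $\beta_l$ is $0$ or $1$ and has zero gradient. Let $k$ be the first index with $\rho_k\le1/4$. Then $\nabla V=\nabla W_k$. Using (10) and $\omega\ge1/5$,

$$\frac{\partial f}{\partial v_{lj}}=\omega(v_{lj})+\lambda_{lj}\delta S'(v_{lj})\ge\tfrac34\omega(v_{lj})\qquad(l\ne k),$$

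$$\frac{\partial f}{\partial v_{kj}}=-\omega(v_{kj})-\frac{m_{kj}}{20}+\lambda_{kj}\delta S'(v_{kj}),\qquad\sigma_{kj}\frac{\partial f}{\partial m_{kj}}\le-\frac{\sigma_{kj}(v_{kj}-6)}{20}.$$

Suppose $\sum_{l\ne k}\|v_l\|_\infty>1$. Then $Z=\sum_{l\ne k}\sum_j\omega(v_{lj})v_{lj}\ge1/5$. Change each $v_{lj}$ with $l\ne k$ by $-v_{lj}/(5Z)$. This move is feasible, has norm at most $1/5$, and gives $\langle\nabla f,w\rangle\le-3/20$.

In the remaining case, $v_k$ can move freely in $[0,7]^p$. Choose $j$ with $\sigma_{kj}m_{kj}\le1/4$. One of the following holds.

- **$\sigma_{kj}(v_{kj}-6)\ge1/2$.** Change $m_{kj}$ by $\sigma_{kj}/2$. Then $\langle\nabla f,w\rangle\le-1/80$.
- **$\sigma_{kj}=1$ and $v_{kj}<6.5$.** Here $\partial f/\partial v_{kj}\le-\omega+1/10\le-\omega/2$. Increase $v_{kj}$ by $1/(10\omega)\le1/2$. Then $\langle\nabla f,w\rangle\le-1/20$.
- **$\sigma_{kj}=-1$ and $v_{kj}>5.5$.** Here $\partial f/\partial v_{kj}\ge-1-\frac1{20}+\frac12(4-\frac1{20})\ge\frac12$. Decrease $v_{kj}$ by $1/2$. Then $\langle\nabla f,w\rangle\le-1/4$.

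Each of these moves is feasible and has norm at most $1$. ∎

**Lemma 6.** *If the instance is good and $\rho_k(x)\le1/8$ for some $k$, then, with $L=L_0$,*

$$\mathcal R(x)>\epsilon_0:=10^{-6}/L_0.$$

*Proof.* Let $a=\|x^+-x\|_x$. We claim that $a\ge1/(480L_0)$. This is clear if $a>1/8$.

Otherwise $\rho_k(x^+)\le1/4$, and Lemma 5 provides a direction $w$ at $x^+$. Put $\chi=3L_0h-f$, so that $0\preceq\nabla^2\chi\preceq4L_0\nabla^2h$. Optimality of $x^+$ gives

$$0\le\langle\nabla f(x^+)+\nabla\chi(x^+)-\nabla\chi(x),w\rangle.$$

Integrating $\nabla^2\chi$ along $[x,x^+]$ and using (9),

$$\tfrac1{80}\le4L_0\big(\tfrac87\big)^2a\|w\|_x\le4L_0\big(\tfrac87\big)^2\tfrac98\,a\le6L_0a.$$

This proves the claim.

Let $z\in[x,x^+]$ satisfy $\|z-x\|_x=1/(480L_0)$. Convexity and (9) give

$$D(x^+,x)\ge D(z,x)\ge\tfrac12\big(\tfrac89\big)^2(480L_0)^{-2}>10^{-6}L_0^{-2}.\qquad∎$$

### C.3 Each Key Requires Its Own Calls

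Draw all bits $\sigma_{kj}$ independently and uniformly. There are two cases for the coefficients.

- **Case (a): $n\delta^2\ge800\ln(20Jp)$.** Given the keys, draw independent signs $\zeta_{ikj}$, with mean $0$ if $\sigma_{kj}=1$ and mean $4\delta$ otherwise. By Hoeffding's inequality, the instance is good except with probability $2Jp\,e^{-n\delta^2/800}\le1/10$.
- **Case (b): that inequality fails and $\delta=1/8$.** Set $\zeta_{ikj}$ equal to the means just stated. The instance is always good.

Let $q=\lceil2^{-13}\delta^{-2}\rceil$. In case (b), $q=1$.

**Lemma 7.** *If an algorithm makes fewer than $Jq$ calls, then with probability at least $1-2J^2q\,e^{-p/512}$ its output satisfies $\rho_k(\hat x)\le1/8$ for some $k$.*

*Proof.* Say that a call *visits* block $k$ if $\|v_k\|_\infty>4$. By the definition of $X$, a call visits at most one block. Its answer involves the coefficients of block $k$ only if it visits $k$, and then only through the row $(\zeta_{ikj})_{j\le p}$.

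Treat the output as a final query point. At any query, call a block *closed* if it has had fewer than $q$ earlier visits. Define a simulated oracle that answers using (11), but replaces $\Phi(\rho_k)$ by $0$ and $\beta_k$ by $1$ for each closed block. Its answer is the true one whenever all closed blocks have $\rho_k\le1/8$.

Consider the simulated run, and fix a block $k$ and a query number. Condition on the algorithm's randomness and on the data of all other blocks. Given $\sigma_k$, the rows of block $k$ are i.i.d., so we may generate them in the order in which they are first read.

The first $q-1$ rows determine whether $k$ is closed at this query and, if it is, the queried vector $m_k$. If $k$ is not closed, define $m_k=0$ for this calculation. Thus $m_k\in[-1,1]^p$ is a function of $q-1$ rows.

Given these rows, the bits $\sigma_{kj}$ are independent. Let $\mu_j$ be their conditional means. The variables $|\mu_j|$ are i.i.d., and $\mathbb E|\mu_j|$ is the total variation distance between the two possible laws of the $q-1$ observations of bit $j$.

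In case (b), this distance is zero. In case (a), each observation contributes Kullback–Leibler divergence at most $16\delta^2$, so Pinsker's inequality gives

$$\mathbb E|\mu_j|\le\sqrt{8(q-1)\delta^2}\le\tfrac1{32}.$$

Two applications of Hoeffding's inequality, the second conditional on the rows, yield

$$\mathbb P\Big(\frac1p\sum_j|\mu_j|>\frac1{16}\Big)\le e^{-p/512},\qquad\mathbb P\Big(\frac1p\sum_j(\sigma_{kj}-\mu_j)m_{kj}>\frac1{16}\Big)\le e^{-p/512}.$$

Outside these two events, $\rho_k\le1/8$.

Take a union bound over the $J$ blocks and the at most $Jq$ query points. With the stated probability, all closed blocks have $\rho_k\le1/8$ throughout, so the simulated and true runs coincide. There are fewer than $Jq$ visits in total, so some block is still closed at the output. ∎

**Completing the proof of Theorem 2:** Let $M=C_1\ln^5\kappa$ for a large absolute constant $C_1$. Take the constant $C$ in the theorem to be $8C_1$, so that $8M\le\Delta/\epsilon\le\kappa$. Choose

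$$p=\lceil512\ln(20\kappa^4)\rceil,\qquad J=\Big\lfloor\frac\Delta{\epsilon M}\Big\rfloor,\qquad\frac1\delta=\max\Big\{8,\ \min\Big\{\frac\kappa M,\sqrt{\frac n{800\ln(20Jp)}}\Big\}\Big\}.$$

Either case (a) or case (b) applies. Moreover, $J\le\kappa/M$, $1/\delta\le\kappa/M$ and $\Lambda=O(\ln^2\kappa)$. For $C_1$ large enough,

$$\frac{L_0B_0}{\epsilon_0}=O\big(\Lambda^2p\,(J+1/\delta)\big)\le\kappa,\qquad\frac{\Delta_0}{\epsilon_0}=O\big(\Lambda^2\sqrt p\,J\big)\le\frac\Delta\epsilon,\qquad2Jp\le\frac\Delta\epsilon.\tag{12}$$

Multiply every $f_i$ by $\epsilon/\epsilon_0$, and multiply $h$ by $\epsilon L_0/(\epsilon_0L)$. This leaves $x^+$ unchanged and multiplies $\mathcal R$ by $\epsilon/\epsilon_0$. By Lemma 4 and (12), good instances now satisfy Assumption 1 and have objective range at most $\Delta$. The Hessian eigenvalues of $h$ have ratio at most $25/\delta^2=O(n)$.

Since $J^2q\le\kappa^4$, the exceptional probability in Lemma 7 is at most $1/10$. Consider any algorithm making fewer than $Jq$ calls. By Lemmas 6 and 7, with probability at least $4/5$ the instance is good and $\mathcal R(\hat x)>\epsilon$. By averaging, the algorithm fails with probability at least $4/5$ on some fixed good instance. Finally, for an absolute constant $c>0$,

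$$Jq\ge\frac{c\,\Delta}{\epsilon\ln^5\kappa}\min\Big\{\frac{\kappa^2}{\ln^{10}\kappa},\frac n{\ln\kappa}\Big\}\ge\frac c{\ln^{15}\kappa}\cdot\frac\Delta\epsilon\cdot\min\{n,\kappa^2\}.\qquad∎$$

## Appendix D: Proof of Corollary 1

For the upper bound, use the cheaper of Proposition 1 and Theorem 1. In the latter case, run the algorithm with accuracy $\epsilon/10$ and apply Markov's inequality.

Theorem 2 with $\Delta=LB$ gives the second term of the lower bound. It remains to show that $\mathfrak M>n/2$.

Let $X=[-a,a]$ with $2a^2=B$, and let $h(x)=x^2/2$. Let $f_i(x)=\xi_ix$, where the $\xi_i$ are i.i.d. centered Gaussians with average $\bar\xi$. We may assume that an algorithm making at most $n/2$ calls sees exactly $\lfloor n/2\rfloor$ coefficients.

The sum of the unseen coefficients is independent of the observations, and its variance is at least that of the observed sum. Any guess of the sign of $\bar\xi$ is therefore wrong with probability at least $1/4$. Hence $\mathbb P(\bar\xi\hat x\ge0)\ge1/4$.

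Take the variance so large that $|\bar\xi|\ge6La$ with probability at least $9/10$. When both events occur, $\hat x^+=-a\operatorname{sign}(\bar\xi)$, and so

$$\mathcal R(\hat x)\ge La^2/2=LB/4>\epsilon.$$

The algorithm thus fails with probability at least $1/4-1/10>1/10$. ∎
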